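# WHY MUST A SUFFICIENT CONFIDENCE SCORE BE MARKOV? A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential predictor can base its stopping decisions on confidence only if confidence retains the relevant information. Anonymous (2027) proved that the current score determines the stopping value, for all horizons, bounded losses and positive step costs, precisely when the score is Markov relative to the full history. This note gives a shorter proof of the complete theorem. Necessity comes from one identity between events: at unit step cost, the continuation regions of scaled indicator losses are level sets that determine the transition probabilities. Sufficiency comes from one classical telescoping sum. The proof needs neither a vanishing-cost limit nor the full-history Snell recursion. Because it uses decisions rather than numerical values, the method also shows that, for submartingale confidence, ordinary reject losses already force the Markov property.

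## 1 INTRODUCTION

Systems that refine an answer over several steps must decide when further work is no longer worth its price. A common design makes this decision from a confidence score $p_t$ and discards the rest of the history $\mathcal F_t$.

Anonymous (2027), called *the source paper* below, asks when this reduction is valid. Its main characterization, Theorem 5, says that all stopping values are functions of $p_t$ if and only if the conditional law of $p_{t+1}$ given $\mathcal F_t$ is a function of $p_t$. The obstacle to proving necessity is that a stopping value is a minimum. Wherever stopping is optimal, the minimum hides the cost of continuing. The source paper recovers that cost by combining two limits of value functions.

An example shows why this reconstruction can be skipped. Two histories report confidence $0.8$. Another step reveals the label with probability $1/2$ on the first and $1/4$ on the second, and otherwise reveals nothing. The step therefore removes $0.10$ or $0.05$ expected errors. If a step costs $1$ and an error costs $q$, continuing pays on the first history when $q>10$ and on the second when $q>20$. The stake at which the decision flips reveals the expected gain. Histories that agree on every decision must therefore have the same gain.

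**Contributions.**

- **Continuation decision.** Theorem 1 is the source paper's Theorem 5, with the same hypotheses, all three conditions and the Bellman recursion. Its whole proof is Section A.1.
- **Reject losses.** Reading level sets from decisions also gives a brief proof of the source paper's terminal characterization (Proposition 1). For submartingale scores, it gives necessity of the Markov property from reject losses alone (Proposition 2). Theorem 1 uses neither proposition.

The theorem, and the idea of testing two-time problems with losses of both signs, belong to the source paper. The telescoping argument and the passage from one-step laws to path laws are classical. What this note adds is the level-set proof of necessity, the shorter assembly of the whole proof, and Proposition 2. Section 4 discusses earlier work.

## 2 Setup: Stopping Values and Score Kernels

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $(\mathcal F_t)_{t=1}^T$, with $T<\infty$, and an adapted process $(p_t)$ with values in $[0,1]$. No calibration is assumed. Relations between random variables or events hold almost surely.

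For $t\le u\le T$, let $\mathcal T_t^u$ be the set of stopping times with values in $\{t,\dots,u\}$. Given a bounded Borel loss $\ell:[0,1]\to\mathbb R$ and a step cost $c>0$, put

$$R_t(\tau):=\mathbb E[c(\tau-t)+\ell(p_\tau)\mid\mathcal F_t],\qquad J_t^{u,\ell,c}:=\operatorname*{ess\,inf}_{\tau\in\mathcal T_t^u}R_t(\tau).$$

A stopping time is *optimal* if it attains this essential infimum. For a Borel probability kernel $K$, write $Kf(x):=\int f(y)\,K(x,dy)$.

**Definition 1** (Determined by a score). *An event is* determined by *a score $s$ if it differs from an event in $\sigma(s)$ by a null set. These events form a $\sigma$-field. A random variable is* determined by *$s$ if it is measurable for that $\sigma$-field.*

Besides elementary conditional expectation and the $\pi$–$\lambda$ theorem, the proof uses three textbook facts (Kallenberg, 2002, Chapters 1 and 6). The source proof uses them too, and none concerns stopping.

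- **(F1)** A bounded variable $Z$ is determined by $s$ iff $Z=f(s)$ for a Borel function $f$, iff $Z=\mathbb E[Z\mid s]$.
- **(F2)** For any $[0,1]$-valued variables $s,s'$, there is a Borel probability kernel $K$ with $\mathbb P(s'\in B\mid s)=K(s,B)$ for every Borel $B$.
- **(F3)** Since $\sigma(p_t)\subseteq\mathcal F_t$, a random vector $W$ is conditionally independent of $\mathcal F_t$ given $p_t$ iff $\mathbb P(W\in C\mid\mathcal F_t)$ is determined by $p_t$ for every Borel $C$.

## 3 Confidence Scores and Optimal Stopping

The first subsection treats arbitrary bounded losses. The second turns to the losses that arise from answering or abstaining.

### 3.1 Why Continuation Regions Determine the Kernel

**Theorem 1** (Markov characterization; Anonymous, 2027, Theorem 5). *These three conditions are equivalent.*

*(a) For all $t\le u\le T$, bounded Borel $\ell$ and $c>0$, the value $J_t^{u,\ell,c}$ equals a Borel function of $p_t$.*

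*(b) For each $t<T$, the vector $(p_{t+1},\dots,p_T)$ and $\mathcal F_t$ are conditionally independent given $p_t$.*

*(c) For each $t<T$, some Borel probability kernel $K_t$ satisfies $\mathbb P(p_{t+1}\in B\mid\mathcal F_t)=K_t(p_t,B)$ for every Borel $B\subseteq[0,1]$.*

*When they hold, $J_t^{u,\ell,c}=V_t(p_t)$ for all $u,\ell,c$ and $t\le u$, where*

$$V_u:=\ell,\qquad V_t:=\min\{\ell,\ c+K_tV_{t+1}\}\quad(t<u),\tag{1}$$

*and $\tau^*:=\min\{s\ge t:V_s(p_s)=\ell(p_s)\}$ is optimal.*

*Proof sketch.* Let $D:=\mathbf 1_B(p_t)-\mathbb P(p_{t+1}\in B\mid\mathcal F_t)$. With loss $q\mathbf 1_B$ and unit cost, one last step is strictly worthwhile exactly on $\{qD>1\}$. Under (a), these events are determined by $p_t$. They generate $\sigma(D)$, which gives (c). Under (c), the excess cost of any stopping time over $V_t(p_t)$ telescopes into nonnegative terms that vanish for $\tau^*$. Full proof: Section A.1.

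**Comparison with the source proof.**

| Implication | Source paper (its Sections A.4 and A.7) | This note |
|---|---|---|
| (a) ⇒ (c) | Computes values for $h$ and $-h$ at costs $1/n$, takes two limits, and rebuilds a conditional expectation from a minimum and a maximum | The event identity (2), at cost $1$ |
| (c) ⇒ (a) | Proves the full-history Snell recursion by induction, with a recursively built optimal rule, then factors it through $p_t$ by a second induction | The telescoping identity (3) |
| (c) ⇒ (b) | Composes the $K_t$ into a kernel on path space | The same iterated conditioning, on product sets only |

**Remark 1** (Infinitely many tests are needed). Necessity uses only $u=t+1$, $c=1$ and $\ell=q\mathbf 1_B$, and only whether continuing is strictly better than stopping. No fixed finite list of pairs $(\ell,c)$ can replace this family.

To see this, take $T=2$ and $p_1=1/2$, and let $\mathcal F_1$ reveal a fair coin. On heads, $p_2=1/2$. On tails, $p_2$ is $0$ or $1$ with probability $\varepsilon/2$ each, and $1/2$ otherwise. Condition (c) fails for every $\varepsilon>0$. Yet continuing gains at most $2\varepsilon\|\ell\|_\infty$, so for small $\varepsilon$ every listed problem has the constant time-1 value $\ell(1/2)$.

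### 3.2 What Reject Losses Reveal

Now let the predictor announce an adapted answer $\hat Y_t$ for a label $Y$ from a finite set. A wrong answer costs $1$, and abstention costs $1-\lambda$. Optimal terminal decisions are again level sets, this time of the probability of being correct.

**Proposition 1** (Terminal decisions; Anonymous, 2027, Theorem 2). *Let $\tau$ be a bounded stopping time, let $s\in[0,1]$ be $\mathcal F_\tau$-measurable, and put $r:=\mathbb P(Y=\hat Y_\tau\mid\mathcal F_\tau)$. Then $r$ is determined by $s$ if and only if, for each rational $\lambda\in[0,1]$, some $\sigma(s)$-measurable answer/abstain rule minimizes expected loss among all $\mathcal F_\tau$-measurable rules. In that case such a rule exists for each real $\lambda\in[0,1]$, and the calibration identity $\mathbb P(Y=\hat Y_\tau\mid s)=s$ forces $s=r$.*

*Proof sketch.* The probability $r$ is the supremum of the rational thresholds at which the optimal rule answers. Full proof: Section A.2.

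When $p_t$ is the conditional probability of correctness, the best terminal action costs $g_\lambda(p_t)$, where $g_\lambda(p):=\min\{1-p,1-\lambda\}$. For such losses the source paper claims only that the Markov property is sufficient. Varying both costs makes it necessary for submartingale scores. These include the posterior confidence $p_t=\max_y\mathbb P(Y=y\mid\mathcal F_t)$, which is a maximum of finitely many martingales.

**Proposition 2** (Reject losses force the Markov property). *Let $(p_t)$ be an $(\mathcal F_t)$-submartingale. The conditions of Theorem 1 hold if and only if, for all $t<T$ and rational $\lambda,c\in(0,1)$, the problem on $\mathcal T_t^{t+1}$ with loss $g_\lambda$ and step cost $c$ has an optimal stopping time determined by $p_t$.*

*Proof sketch.* Jensen's inequality makes the gain from continuing nonnegative, so positive step costs locate it. As $\lambda$ varies, these gains determine the conditional law of $p_{t+1}$. Full proof: Section A.2.

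## 4 Related Work and Limitations

**Optimal stopping and sufficient states.** Verifying a candidate value by a martingale argument is classical (Snell, 1952; Chow et al., 1971). Identity (3) writes that argument out, and is a stopping version of the performance-difference identity (Kakade & Langford, 2002). For finite summaries, Wu & Rus (2027, Lemma 4) prove a related sufficiency result under risk and coverage constraints.

**Converse theorems.** Irle (1981) shows that a subfiltration preserves the stopping values of all rewards adapted to it exactly when it is transitive in the sense of Bahadur (1954). Lawler & Vanderbei (1983) characterize Markov random fields by the optimality of Markov strategies. These are the closest predecessors of Theorem 1, which allows only a time-independent loss of the current score and a constant positive step cost. The comparison with these two papers concerns their stated results, not their proofs. The source paper contains the only earlier proof of Theorem 1 known to me.

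**Threshold decisions and posterior probabilities.** The reject rule is due to Chow (1970). The equivalence in Proposition 1 is a known characterization of sufficiency, applied to $\mathcal F_\tau$ (Devroye et al., 1996, Theorems 32.5 and 32.6; Tasche, 2021, Section 3.1). Tasche proves it through the probing reduction of Langford & Zadrozny (2005), which recovers a probability from cost-sensitive decisions. Lemma 1 below is a form of that idea, and identity (2) carries it over to transition probabilities.

**Limitations.** The source paper's necessity argument was already short. The gain there is the removal of its limits and its reconstruction step, while most of the saving in length comes from sufficiency. All statements concern exact population quantities and provide no finite-sample test. The source paper's counterexamples and regret bounds are not treated here.

## AI USE STATEMENT

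This note was written by an AI system. Its proofs have not been machine-checked.

## A Proofs

### A.1 Proof of the Markov characterization

*Proof of Theorem 1.* Condition (c) is equivalent to

> **(c′)** $\mathbb P(p_{t+1}\in B\mid\mathcal F_t)$ is determined by $p_t$ for all $t<T$ and Borel $B$.

Indeed, under (c′) this probability equals $\mathbb P(p_{t+1}\in B\mid p_t)$ by (F1) and the tower property, and (F2) supplies the kernel. The converse is immediate.

**(a) ⇒ (c′).** Fix $t<T$ and $B$, and put $D:=\mathbf 1_B(p_t)-\mathbb P(p_{t+1}\in B\mid\mathcal F_t)$. For $q\in\mathbb R$, take $u=t+1$, $c=1$ and $\ell=q\mathbf 1_B$. The available stopping times are $t+\mathbf 1_A$ with $A\in\mathcal F_t$, and

$$R_t(t+\mathbf 1_A)=\ell(p_t)+\mathbf 1_A\,(1-qD).$$

The choice $A=\{qD>1\}$ minimizes this pointwise, so

$$\{qD>1\}=\{J_t^{t+1,\ell,1}<\ell(p_t)\}.\tag{2}$$

By (a), this event is determined by $p_t$. The half-lines $\{x:qx>1\}$, $q\ne0$, generate the Borel sets of $\mathbb R$. Hence $D$ is determined by $p_t$, and so is $\mathbf 1_B(p_t)-D$. This is (c′).

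**(c) ⇒ (a), with the Bellman recursion.** The functions $V_s$ in (1) are bounded and Borel. Condition (c), extended from indicators to bounded Borel functions, gives $\mathbb E[V_{s+1}(p_{s+1})\mid\mathcal F_s]=K_sV_{s+1}(p_s)$. For any $\tau\in\mathcal T_t^u$,

$$c(\tau-t)+V_\tau(p_\tau)-V_t(p_t)=\sum_{s=t}^{u-1}\mathbf 1_{\{\tau>s\}}\big(c+V_{s+1}(p_{s+1})-V_s(p_s)\big).$$

Since $\{\tau>s\}\in\mathcal F_s$, conditioning each summand on $\mathcal F_s$ and then on $\mathcal F_t$ yields

$$R_t(\tau)-V_t(p_t)=\mathbb E\Big[(\ell-V_\tau)(p_\tau)+\sum_{s=t}^{u-1}\mathbf 1_{\{\tau>s\}}\,(c+K_sV_{s+1}-V_s)(p_s)\ \Big|\ \mathcal F_t\Big].\tag{3}$$

Every term is nonnegative by (1). The time $\tau^*$ belongs to $\mathcal T_t^u$ because $V_u=\ell$. For $\tau=\tau^*$ every term is zero, since the minimum in (1) equals its second entry before $\tau^*$ and its first entry at $\tau^*$. Thus $J_t^{u,\ell,c}=R_t(\tau^*)=V_t(p_t)$.

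**(c) ⇒ (b).** Let $W:=(p_{t+1},\dots,p_T)$. For a Borel product set $C=B_{t+1}\times\dots\times B_T$, conditioning successively on $\mathcal F_{T-1},\dots,\mathcal F_t$ gives

$$\mathbb P(W\in C\mid\mathcal F_t)=K_t\big(\mathbf 1_{B_{t+1}}K_{t+1}(\mathbf 1_{B_{t+2}}\cdots K_{T-1}\mathbf 1_{B_T})\big)(p_t).$$

The sets $C$ for which the left side is determined by $p_t$ form a $\lambda$-system. It contains the product sets, hence all Borel sets. Now (F3) gives (b).

**(b) ⇒ (c′).** Apply (F3) to the first coordinate of $W$. □

### A.2 Proofs for reject losses

**Lemma 1** (Threshold decisions recover a variable). *Let $D\in[0,1]$ be measurable for a $\sigma$-field $\mathcal H\subseteq\mathcal F$. For each rational $\theta\in(0,1)$, let $A_\theta$ minimize $\mathbb E[(\theta-D)\mathbf 1_A]$ over $A\in\mathcal H$. Then $D=\sup_\theta\theta\mathbf 1_{A_\theta}$. In particular, a score that determines every $A_\theta$ determines $D$.*

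*Proof.* Minimality means $\{D>\theta\}\subseteq A_\theta\subseteq\{D\ge\theta\}$ almost surely. Outside one null set, therefore, every term of the supremum is at most $D$, and every positive rational below $D$ occurs as a term. □

*Proof of Proposition 1.* Answering on $A\in\mathcal F_\tau$ has expected loss $1-\lambda+\mathbb E[(\lambda-r)\mathbf 1_A]$. If minimizers can be chosen in $\sigma(s)$ for all rational $\lambda$, Lemma 1 shows that $s$ determines $r$. Conversely, if $r=f(s)$ with $f$ Borel, then $\{f(s)\ge\lambda\}$ is a minimizer for every real $\lambda$. In that case $r=\mathbb E[r\mid s]=\mathbb P(Y=\hat Y_\tau\mid s)$, which equals $s$ under calibration. □

*Proof of Proposition 2.* Under (c), the rule $\tau^*$ of Theorem 1 with $u=t+1$ is optimal and determined by $p_t$.

For the converse, fix $t<T$ and a rational $\lambda\in(0,1)$. Write $f_\lambda(p):=(p-\lambda)^+$, so that $g_\lambda=1-\lambda-f_\lambda$. Since $f_\lambda$ is convex and nondecreasing, Jensen's inequality and the submartingale property give

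$$D:=\mathbb E[f_\lambda(p_{t+1})\mid\mathcal F_t]-f_\lambda(p_t)\in[0,1].$$

For $A\in\mathcal F_t$, we have $R_t(t+\mathbf 1_A)=g_\lambda(p_t)+\mathbf 1_A(c-D)$. Lemma 1 with $\theta=c$ shows that $p_t$ determines $D$, and hence $\mathbb E[f_\lambda(p_{t+1})\mid\mathcal F_t]$.

As $n\to\infty$, the functions $n(f_\lambda-f_{\lambda+1/n})$ converge boundedly to $\mathbf 1_{(\lambda,1]}$. Thus $p_t$ determines $\mathbb P(p_{t+1}\in(\lambda,1]\mid\mathcal F_t)$ for every rational $\lambda\in(0,1)$. These intervals form a $\pi$-system generating the Borel sets of $[0,1]$, so the $\pi$–$\lambda$ theorem gives (c′). □
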